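# The parameter rule of an adaptive augmented Lagrangian method for nonsmooth DC problems: a sharp convergence threshold and exact rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal safeguarded augmented Lagrangian method of Kanzow and Neder ties its proximal parameter to the step length by an exponent $\alpha$, and its penalty parameter to the proximal parameter by an exponent $\gamma$. Its known convergence theory is subsequential and treats all $\alpha,\gamma\in(0,1)$ alike. It is shown that bounded iterates converge on all semialgebraic problems satisfying the modified Slater condition if and only if $\alpha(1+\gamma)>1$. No bound on the penalty parameter or its growth is assumed. In this range, exact rates are determined for nondegenerate smooth problems with equality constraints and a constant multiplier estimate. Apart from one degenerate alternative, the error exponent oscillates between two problem-independent values, the smaller of which is below $1/4$. A simpler rule retains convergence and permits exponents arbitrarily close to one.

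## 1 Introduction

This paper concerns the constrained difference of convex (DC) program
$$\min_{x\in\mathbb R^n} f(x):=g(x)-h(x)\quad\text{s.t.}\quad Ax=b,\quad c(x)\le0,\quad x\in C.\tag{P}$$
Here $g,h,c_1,\dots,c_m:\mathbb R^n\to\mathbb R$ are convex and possibly nonsmooth, $A\in\mathbb R^{p\times n}$, and $C$ is nonempty, closed and convex.

The method psALMDC of Kanzow and Neder [6] solves one convex subproblem per iteration. Its distinctive feature is the rule for the proximal parameter $\sigma_k$ and the penalty parameter $\rho_k$. When progress towards feasibility is insufficient, it essentially sets
$$\sigma_{k+1}=\max\{\|x^{k+1}-x^k\|^{-\alpha},\eta\sigma_k\},\qquad \rho_{k+1}=\sigma_{k+1}^\gamma,$$
where $\eta\ge1$ is controlled by a threshold and two counters. If the penalty parameter diverges, the theorem in [6] provides one accumulation point that is a generalized KKT point. We ask which exponents $\alpha,\gamma$ make the iterates themselves converge, and how fast.

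The usual tool for such questions is the Kurdyka–Łojasiewicz inequality [1]. For nonconvex augmented Lagrangian methods, it is applied in [4, 8] with a penalty parameter that is eventually constant. Closest to our setting, Xu, Li and Pong [11] prove convergence of a quadratic penalty method with $\rho_k=\Theta(k^r)$, $r\in(2/3,1)$, and increments $O(k^{r-1})$. Tao [10] treats vanishing smoothing schedules by means of a lifted function. Rates for convex quadratic penalty methods are studied in [7]. On the negative side, Dolgopolik [5] gives an augmented Lagrangian iteration with exact global minimization that oscillates between two solutions.

These results do not cover psALMDC. Its parameters depend on the iterates, and we will see that its augmented Lagrangian values can be unbounded even for a strongly convex quadratic program. Our results are the following.

* If $\alpha(1+\gamma)>1$, bounded iterates have finite length for semialgebraic data under the constraint qualification of [6] (Theorem 3.4).
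* If $\alpha(1+\gamma)\le1$, one problem in three variables makes the method diverge from every starting point (Theorem 4.2). The default pair $(\alpha,\gamma)=(0.5,0.9)$ of [6] lies in this range. The pair $(0.9,0.9)$, used there for location planning, lies in the convergent range.
* On nondegenerate smooth problems, the counters repeatedly raise $\sigma_k$ from a value $S$ to about $S^\kappa$ with an explicit $\kappa>1$. This determines the exact rates (Theorem 5.4) and suggests a better rule (Corollary 5.6).

Section 2 recalls the method. Sections 3–5 prove these results in the order above, and Section 6 contains some closing comments.

## 2 Preliminaries

### 2.1 Basic notions

The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that do not depend on iteration indices. The letters $\Gamma$ and $\delta$ denote such constants as well. We write $\iota_C$ for the indicator function and $N_C$ for the normal cone, and put
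$$G(x):=(c(x),Ax-b),\qquad D:=\mathbb R^m_-\times\{0\},\qquad \phi(x):=\operatorname{dist}(G(x),D).$$

A feasible $x$ is a *generalized KKT point* if $\partial h(x)\cap\partial(g+y^TG+\iota_C)(x)\neq\emptyset$ for some $y\in N_D(G(x))$. The *modified Slater constraint qualification* (mSCQ) requires $0\in\operatorname{int}(AC-b)$ and a point $\tilde x\in C$ with $A\tilde x=b$ and $c(\tilde x)<0$.

We use the semialgebraic case of [3, Theorem 14].

**Theorem 2.1.** *Let $\Phi$ be proper, lower semicontinuous and semialgebraic, let $B$ be bounded and $t\in\mathbb R$. There are $\delta,\Gamma>0$ and $\vartheta\in(0,1)$ such that $|\Phi(\zeta)-t|^\vartheta\le\Gamma\|\xi\|$ whenever $\zeta\in B$, $|\Phi(\zeta)-t|<\delta$ and $\xi$ is a Fréchet subgradient of $\Phi$ at $\zeta$.*

### 2.2 The algorithm

For $w=(u,v)\in\mathbb R^m_+\times\mathbb R^p$, let
$$L_\rho(x,w):=f(x)+v^T(Ax-b)+\frac\rho2\|Ax-b\|^2+\frac1{2\rho}\left(\|\max\{0,u+\rho c(x)\}\|^2-\|u\|^2\right).$$
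Replacing $h(x)$ by $h(x^k)+(s^k)^T(x-x^k)$ gives $L^{(k)}_\rho$.

**Algorithm 2.2 (psALMDC [6]).** Choose $x^0$, $w^0=(u^0,v^0)$ with $u^0\ge0$, $\sigma_0,\epsilon_0>0$, integers $1\le N<M$, $\alpha,\beta,\gamma,\theta\in(0,1)$ and $\bar\eta>1$. Choose symmetric matrices $Q_k$ with eigenvalues in $[\underline\lambda,\overline\lambda]\subset(0,\infty)$. The counters $K,I_1$ start at zero, and always $\rho_k=\sigma_k^\gamma$.

1. Pick $s^k\in\partial h(x^k)$ and let $x^{k+1}$ minimize $L^{(k)}_{\rho_k}(x,w^k)+\frac{\sigma_k}2\|x-x^k\|_{Q_k}^2$ over $C$. Put $d_k:=\|x^{k+1}-x^k\|$.
2. Put $r^{k+1}:=(\max\{c(x^{k+1}),-u^k/\rho_k\},\,Ax^{k+1}-b)$ and $y^{k+1}=(\lambda^{k+1},\mu^{k+1}):=w^k+\rho_kr^{k+1}$. Stop if $d_k=0$ and feasibility and complementarity hold.
3. Call $k$ *successful* if each of the two blocks of $r^{k+1}$ has norm at most $\theta$ times that of the same block of $r^k$. In this case keep $\sigma_k$ and $\epsilon_k$. Otherwise:
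   * Put $\eta:=\bar\eta$ if $d_k^\alpha\ge\epsilon_k$. If not, put $\eta:=1$ and increase $K$ by one.
   * Put $\sigma_{k+1}:=\max\{d_k^{-\alpha},\eta\sigma_k\}$ if $d_k>0$, and $\sigma_{k+1}:=\bar\eta\sigma_k$ if $d_k=0$. If $\sigma_{k+1}=d_k^{-\alpha}$, increase $I_1$ by one.
   * If $K\ge M$ and $I_1\ge N$, perform a *reset*: $\epsilon_{k+1}:=\beta\epsilon_k$ and $K:=I_1:=0$. Else keep $\epsilon_k$.
4. Obtain $v^{k+1}$ by projecting $v^k$ onto the line spanned by $Ax^{k+1}-b$, keeping $v^k$ if this vector vanishes. Treat the components of $u^k$ that belong to violated inequalities in the same way, and keep the others.

We consider infinite runs. Of the last step we need only these facts from [6, Section 3]:
$$u^k\ge0,\qquad \|w^k\|\lesssim1,\qquad L_{\rho_{k+1}}(x^{k+1},w^{k+1})\le L_{\rho_{k+1}}(x^{k+1},w^k).\tag{2.1}$$
With $z^{k+1}:=G(x^{k+1})-r^{k+1}\in D$, the first two steps give
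$$s^k+\sigma_kQ_k(x^k-x^{k+1})\in\partial\big(g+(y^{k+1})^TG+\iota_C\big)(x^{k+1}),\qquad y^{k+1}\in N_D(z^{k+1}).\tag{2.2}$$

Finally, set
$$e_k:=\sigma_kd_k,\qquad \nu:=\frac{1-\alpha}{\alpha\gamma},\qquad \tau_k:=\sigma_k^{1-1/\alpha}=\rho_k^{-\nu}.$$
Thus $\alpha(1+\gamma)>1$ means $\nu<1$. An index $k$ is *short* if $e_k\le\tau_k$, that is, $d_k\le\sigma_k^{-1/\alpha}$. It is a *jump* if it is unsuccessful and $d_k^\alpha\ge\epsilon_k$. A *stage* is a maximal interval of indices on which $\sigma_k$ is constant.

## 3 Convergence of the whole sequence

The parameter rule enters this section only through the monotonicity of $\{\sigma_k\}$ and the next lemma.

**Lemma 3.1.** *Algorithm 2.2 has the following properties.*

* **(R1)** *If $k$ is unsuccessful and $e_k<\tau_k$, then $\sigma_{k+1}>\sigma_k$.*
* **(R2)** *For some $q>1$, the value of $\sigma_k$ on the $i$th stage is $\gtrsim q^i$.*
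* **(R3)** *If $d_k\to0$ and $\sigma_k\to\infty$, then infinitely many indices are short.*

*Proof.* Property (R1) is immediate.

An increase of $\sigma_k$ by a factor below $\bar\eta$ requires $\sigma_{k+1}=d_k^{-\alpha}>1/\epsilon_k$, and so advances both counters. Any $M$ such increases force a reset. The $i$th of them therefore gives $\sigma_{k+1}\ge\epsilon_0^{-1}\beta^{-\lfloor(i-1)/M\rfloor}$. All other increases have a factor of at least $\bar\eta$, and (R2) follows.

If only finitely many indices are short, $I_1$ advances finitely often, so $\epsilon_k$ is eventually constant. If also $d_k\to0$, there are finitely many jumps and $\sigma_k$ is eventually constant. This proves (R3). ∎

In particular, (R1) and (R2) show:
$$\text{if $d_k\to0$ and $\{\sigma_k\}$ is bounded, then all large $k$ are successful and $r^k\to0$.}\tag{3.1}$$

For $k\ge1$, let $\ell_k:=L_{\rho_k}(x^k,w^k)$ and $\ell_k^+:=L^{(k)}_{\rho_k}(x^{k+1},w^k)$. The definition of $x^{k+1}$, convexity of $h$ and (2.1) give
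$$\ell_k-\ell_k^+\ge\tfrac12\underline\lambda e_kd_k,\qquad \ell_k^+\ge L_{\rho_k}(x^{k+1},w^k),\qquad \ell_k^+\ge\ell_{k+1}\ \text{ if }\sigma_{k+1}=\sigma_k.\tag{3.2}$$
Between stages, $\ell_k$ may increase drastically. The next lemma lets us use the constraint violation as a merit function during these transitions.

**Lemma 3.2.** *Let mSCQ hold and $\{x^k\}$ be bounded.*

1. *We have $\|y^{k+1}\|+\rho_k\big(\|r^{k+1}\|+\phi(x^k)+\phi(x^{k+1})\big)\lesssim1+e_k$.*
2. *There is $\Gamma_0\ge1$ such that $\phi(x^k)-\phi(x^{k+1})\gtrsim d_k$ whenever $k\ge1$ and $e_k>\Gamma_0$.*
3. *If $\{x^k\}$ converges, its limit is a generalized KKT point.*

*Proof.* Take a polytope in $C$ whose image under $x\mapsto Ax-b$ is a neighbourhood of zero, and shrink it towards $\tilde x$. This gives a bounded set $C_0\subseteq C$ such that each $y\in\mathbb R^m_+\times\mathbb R^p$ admits $\hat x\in C_0$ with $y^TG(\hat x)\le-\delta\|y\|$. For $y=y^{k+1}$, the subgradient inequality for (2.2) yields
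$$\delta\|y\|\le-y^TG(x^{k+1})+\Gamma(1+e_k).$$
Moreover, $y^TG(x^{k+1})=y^T(y-w^k)/\rho_k\ge-\|w^k\|^2/(4\rho_0)$. This bounds $y^{k+1}$, and hence $\rho_kr^{k+1}$. The first claim follows from $\phi(x^{k+1})\le\|r^{k+1}\|$, local Lipschitz continuity of $\phi$, and $\rho_kd_k\lesssim e_k$.

The functions $L^{(k)}_{\rho_k}(\cdot,w^k)-\frac{\rho_k}2\phi^2$ are Lipschitz on bounded sets, uniformly in $k$, because $0\le(u_i+\rho t)_+-(\rho t)_+\le u_i$. Thus (3.2) gives
$$\rho_k\big(\phi(x^k)^2-\phi(x^{k+1})^2\big)\ge(\underline\lambda e_k-\Gamma)d_k.$$
For large $e_k$, divide by $\rho_k(\phi(x^k)+\phi(x^{k+1}))\lesssim e_k$ to obtain the second claim.

If $\{x^k\}$ converges, then (3.1), (R3) and the first claim provide a subsequence with $e_k\to0$, $r^{k+1}\to0$ and $y^{k+1}$ bounded. Convex subdifferentials have closed graphs, and those of $g,h,c_i$ are locally bounded. Hence we may pass to the limit in (2.2). ∎

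Call $k\ge1$ *steep* if $e_k>\Gamma_0$ and *moderate* otherwise. A moderate index is *exceptional* if $e_k<\min\{\tau_k,\|r^{k+1}\|^\nu\}$. The use of the conjugate $h^*$ below follows [2, 9].

**Lemma 3.3.** *In addition, let $g,h,c,C$ be semialgebraic and $\nu<1$. There are $\vartheta\in(0,1)$ and an increasing function $\psi:\mathbb R\to\mathbb R$ such that*
$$\psi(t+a)-\psi(t)\lesssim a+a^{1-\vartheta}\qquad(t\in\mathbb R,\ a\ge0),\tag{3.3}$$
*and $\psi(\ell_k)-\psi(\ell_k^+)\gtrsim d_k$ for all non-exceptional $k\ge1$.*

*Proof.* The function
$$\Phi(x,s,z,y):=g(x)+\iota_C(x)+h^*(s)-s^Tx+\iota_D(z)+y^T(G(x)-z)$$
is proper, lower semicontinuous and semialgebraic. Near $\zeta^k:=(x^{k+1},s^k,z^{k+1},y^{k+1})$, it differs from a convex function by $O(\|\zeta-\zeta^k\|^2)$. By (2.2) and $x^k\in\partial h^*(s^k)$, it has the Fréchet subgradient
$$\big(\sigma_kQ_k(x^k-x^{k+1}),\ x^k-x^{k+1},\ 0,\ r^{k+1}\big)$$
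at $\zeta^k$. Also, $\Phi(\zeta^k)-\ell_k^+=\frac12(y^{k+1}-w^k)^Tr^{k+1}$.

Over the moderate indices, $\zeta^k$ and $\Phi(\zeta^k)$ are bounded. Cover the closure of these values by finitely many of the intervals from Theorem 2.1. We obtain a finite set $V$ and an exponent $\vartheta\in[\max\{\nu,1/2\},1)$ with
$$\operatorname{dist}(\ell_k^+,V)\lesssim(e_k+\|r^{k+1}\|)^{1/\vartheta}+\|r^{k+1}\|$$
for all moderate $k$. The function $\psi(t):=\int_0^t\big(1+\operatorname{dist}(a,V)^{-\vartheta}\big)\,da$ satisfies (3.3).

For steep $k$, the claim follows from (3.2) and $\psi'\ge1$. Let $k$ be moderate and non-exceptional, with $d_k>0$. Since $\|r^{k+1}\|\lesssim1/\rho_k=\tau_k^{1/\nu}$, we have $\|r^{k+1}\|\lesssim e_k^{1/\nu}$. Together with $e_kd_k\lesssim e_k^2$, this shows
$$\operatorname{dist}(t,V)\lesssim e_k^{1/\vartheta}\qquad\text{for }t\in[\ell_k^+,\ \ell_k^++\tfrac12\underline\lambda e_kd_k].$$
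Hence $\psi'\gtrsim1/e_k$ on this subinterval of $[\ell_k^+,\ell_k]$, and integration proves the claim. ∎

**Theorem 3.4.** *Let $g,h,c,C$ be semialgebraic, let mSCQ hold, and let $\alpha(1+\gamma)>1$. If $\{x^k\}$ is bounded, then $\sum_k\|x^{k+1}-x^k\|<\infty$ and $\{x^k\}$ converges to a generalized KKT point of (P).*

*Proof.* By Lemma 3.2, it suffices to prove summability, and we may assume that there are infinitely many moderate indices.

*Step 1: non-exceptional indices.* Let $k<k'$ be consecutive moderate indices, and let $\Sigma$ be the sum of $d_j$ over the non-exceptional $j\in[k,k')$. If $\sigma_{k'}=\sigma_k$, then (3.2) and Lemma 3.3 give $\delta\Sigma\le\psi(\ell_k)-\psi(\ell_{k'})$.

Suppose $\sigma_{k'}>\sigma_k$. By Lemma 3.2,
$$\sum_{k<j<k'}d_j\lesssim\phi(x^{k+1})\lesssim1/\rho_k,\qquad \phi(x^{k'})\lesssim1/\rho_{k'}.$$
Since $f-\|w\|^2/(2\rho)\le L_\rho(\cdot,w)\le f+\|w\|\phi+\frac\rho2\phi^2$, it follows that
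$$\ell_{k'}\le f(x^{k'})+O(1/\rho_k)\le f(x^{k+1})+O(1/\rho_k)\le\ell_k^++O(1/\rho_k).$$
Now (3.3) yields $\delta\Sigma\le\psi(\ell_k)-\psi(\ell_{k'})+\Gamma\rho_k^{\vartheta-1}$.

The extra term occurs at most once per stage, so it is summable by (R2). As $\ell_k$ is bounded below, the non-exceptional steps have finite total length.

*Step 2: exceptional indices.* Split the indices into blocks. Each block begins with $1$ or an unsuccessful index $k$, and contains the successful indices that immediately follow it. Along a block, $\|r^{j+1}\|$ decreases at least by the factor $\theta$. At the first exceptional index it is $\lesssim1/\rho_k$. The exceptional steps of the block therefore have total length
$$\lesssim\sigma_k^{-1}\rho_k^{-\nu}\sum_{i\ge0}\theta^{i\nu}\lesssim\sigma_k^{-1/\alpha}.$$
If $k$ is unsuccessful, (R1) leaves two cases. Either $k$ ends a stage, and these bounds are summable by (R2). Or $d_k\ge\sigma_k^{-1/\alpha}$, so $k$ is non-exceptional, and the bounds are summable by Step 1. ∎

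## 4 Sharpness of the parameter condition

**Example 4.1.** Let $C:=[0,1]^2\times[-1,1]$, impose the single constraint $x_2-x_1=0$, and put
$$f_+(x):=\big(9-(1+x_3)^2\big)x_1-(3-x_3)x_2,\qquad f_-(x):=f_+(x_2,x_1,-x_3).$$
Take $g:=\frac\Lambda2\|\cdot\|^2$ with $\Lambda$ so large that $g-f_\pm$ are convex on $[-2,2]^3$. On this cube, define $h:=\max\{g-f_+,g-f_-\}$. Extend $h$ to $\mathbb R^3$ by infimal convolution with a large multiple of the norm. Then $g,h$ are convex and semialgebraic, mSCQ holds, and $f=\min\{f_+,f_-\}$ on $C$.

The minimizers form the segment $\{(0,0)\}\times[-1,1]$. Near it, the piece $f_+$ drives $x_3$ towards $-1$ with a force of order $1/\rho_k$, and $f_-$ drives it towards $1$. The parameter rule waits for this drift when $\nu\ge1$. At either end, a sudden increase of the penalty activates the other piece.

**Theorem 4.2.** *Let $\alpha(1+\gamma)\le1$. Apply Algorithm 2.2 to Example 4.1 with $Q_k=I$, $v^0=0$, and $s^k$ the gradient of an active piece of $h$. For every $x^0\in C$ and all values of the remaining parameters, the method does not terminate and $\{x^k\}$ does not converge.*

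*Proof.* Put $\bar\sigma_k:=\sigma_k+\Lambda$ and $t_k:=x_2^k-x_1^k$. Then $v^k=0$, $\mu^{k+1}=\rho_kt_{k+1}$, and
$$x^{k+1}=P_C\Big(x^k-\bar\sigma_k^{-1}\big(\nabla f_\pm(x^k)+\mu^{k+1}(-1,1,0)^T\big)\Big).\tag{4.1}$$
We speak of a plus step or a minus step according to the piece used.

*Step 1: steps with $\bar\sigma_kd_k<1$.* Consider such a plus step. Let $a_k:=9-(1+x_3^k)^2$ and $q_k:=3-x_3^k$, so that $a_k-q_k\ge3$ and $q_k\ge2$.

If $x_1^{k+1}>0$, then (4.1) gives $\mu^{k+1}>a_k-1\ge q_k+2$. Hence $x_2^{k+1}>0$ and $\bar\sigma_k(x_2^{k+1}-x_2^k)<-2$, a contradiction. So $x_1^{k+1}=0$. If also $x_2^{k+1}=0$, then $\mu^{k+1}=0$, which contradicts (4.1). Therefore
$$x_1^{k+1}=0<x_2^{k+1},\qquad \mu^{k+1}\le q_k+\bar\sigma_kd_k,\qquad \mu^{k+1}\ge q_k-\bar\sigma_kd_k\ \text{ unless }x_2^{k+1}=1.\tag{4.2}$$
The symmetric statement holds for minus steps. In particular, the method cannot terminate.

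From now on, suppose that $x^k\to x^*$.

*Step 2: the limit.* By (3.1) and (4.2), $\sigma_k\to\infty$. By (R3) and symmetry, we may assume that infinitely many plus steps are short. Since $\nu\ge1$, they satisfy $\bar\sigma_kd_k\le(1+o(1))/\rho_k$. Then (4.2) gives $x_1^k=o(1/\rho_k)$ and $x_2^k=(q_k+o(1))/\rho_k$. Thus
$$\partial_3f_+(x^k)=x_2^k-2(1+x_3^k)x_1^k\ge(2-o(1))/\rho_k>\bar\sigma_kd_k.$$
This forces $x_3^{k+1}=-1$, and so $x^*=(0,0,-1)$.

*Step 3: reduction to the plane.* We have
$$f_+-f_-=(11-x_3-x_3^2)x_1-(11+x_3-x_3^2)x_2.$$
Consider a minus step with large $k$, so this difference is nonnegative at $x^k$. If $\mu^{k+1}<0$, then $x_1^{k+1}>x_2^{k+1}$. If $\mu^{k+1}\ge0$, then $x_1$ increases by at least $2/\bar\sigma_k$, $x_2$ does not increase, and $x_3$ changes by $o(1/\bar\sigma_k)$. In both cases $f_+(x^{k+1})>f_-(x^{k+1})$. All later steps would be minus steps, contrary to Step 2.

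Hence all steps with large $k$ are plus steps. Since $\partial_3f_+\ge0$ on the face $x_3=-1$, eventually $x_3^k=-1$ and $11x_1^k\le9x_2^k$. Moreover $x_2^{k+1}>0$, since otherwise $\mu^{k+1}\le0$ would contradict (4.1). In particular $t_k>0$. With $\pi_k:=\mu^{k+1}-4$, the iteration reads
$$x_1^{k+1}=\big(x_1^k+(\pi_k-5)/\bar\sigma_k\big)_+,\qquad x_2^{k+1}=x_2^k-\pi_k/\bar\sigma_k.\tag{4.3}$$

Put
$$\hat\pi_k:=\rho_kt_k-4=\frac{\rho_k}{\rho_{k-1}}(\pi_{k-1}+4)-4\ge\pi_{k-1}.$$
By (4.3), $\pi_k+2(\rho_k/\bar\sigma_k)(\pi_k)_+\ge\hat\pi_k$, so positivity of $\pi_k$ persists. It does occur, because $0<x_2^k\to0$. For large $k$, therefore,
$$\bar\sigma_kd_k\ge\pi_k\ge(1-o(1))\hat\pi_k>0.\tag{4.4}$$
Also $|t_{k+1}-t_k|\le(2\pi_k+5)/\bar\sigma_k=o(t_{k+1})$, so all large $k$ are unsuccessful.

We claim that $x_1^{k+1}>0$ implies $\pi_k\ge5/2$. Argue by induction, starting from a short index, where $x_1^{k+1}=0$. Let $x_1^{k+1}>0$. If $x_1^k=0$, then $\pi_k>5$. If $x_1^k>0$ and $\pi_k<5/2$, then $t_{k+1}>t_k$, whence $\pi_k\ge\pi_{k-1}\ge5/2$, a contradiction. With (4.4), the claim yields
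$$\pi_k\le2\quad\Longrightarrow\quad x_1^k=x_1^{k+1}=0,\quad \bar\sigma_kd_k=\pi_k,\quad \pi_{k+1}\le\hat\pi_{k+1}.\tag{4.5}$$

*Step 4: $\{\pi_k\}$ is bounded.* Suppose $\rho_jt_j\ge300$ for a large $j$. Let $E_k:=2(x_1^k+x_2^k)-t_k$. Then $t_k\le E_k\le19t_k$, since $11x_1^k\le9x_2^k$.

If $k\ge j$ and $E_k\ge t_j$, then $\rho_kt_k>15$, so $\pi_k\ge10$ by (4.4). Thus $E_{k+1}-E_k=(2\pi_k-15)/\bar\sigma_k>0$. By induction, $E_k\ge t_j>0$ for all $k\ge j$. This contradicts $E_k\to0$.

*Step 5: $\{\pi_k\}$ is unbounded.* Along the short indices, $\pi_k\to0$. By (4.4) and (4.5), they satisfy $\sigma_k/\sigma_{k-1}\to1$ and $d_{k-1}\le(1+o(1))d_k$. Since $\sigma_k\ge d_{k-1}^{-\alpha}$, we get
$$d_k^{-\alpha}\le(1+o(1))\sigma_k,$$
which holds trivially at all other indices. Thus $\sigma_{k+1}=\bar\eta\sigma_k$ at jumps, and $\sigma_{k+1}=(1+o(1))\sigma_k$ otherwise. By (R2), there are infinitely many jumps.

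Let $k$ be the first jump at or after some large short index, and let $j\le k$ be the last short index up to $k$. Then $\pi_j=o(1)$. If $j<k$, (4.5) shows that $\pi_{j+1}=o(1)$ and that $\pi_i$ is nonincreasing on $[j+1,k]$, where $\sigma_i$ is constant. Hence
$$\sigma_k\epsilon_k^{1/\alpha}\le\sigma_kd_k\le\pi_k\to0$$
along an infinite sequence of jumps $k$.

Fix $i\ge1$, and suppose that $k,\dots,k+i-1$ are jumps. By (4.4),
$$\bar\sigma_{k+i}d_{k+i}\ge\pi_{k+i}\ge4(\bar\eta^{\gamma i}-1)-o(1),\qquad\text{whereas}\qquad \bar\sigma_{k+i}\epsilon_{k+i}^{1/\alpha}=o(1).$$
So $k+i$ is a jump too, once $k$ is large. By induction on $i$, $\{\pi_k\}$ is unbounded, contradicting Step 4. ∎

## 5 Exact rates of convergence

The long runs of jumps in the last proof also govern the speed of the method on benign problems.

**Assumption 5.1.** We have $\alpha(1+\gamma)>1$, $m=0$, $C=\mathbb R^n$, $Q_k=I$, and $A$ has full row rank. The estimate $v^k=v$ is constant, and $x^k\to x^*$. The functions $g,h$ are $C^2$ near $x^*$, and $W:=\nabla^2f(x^*)$ is positive definite on $\ker A$. The Lagrange multiplier $\mu^*$ of $x^*$ differs from $v$.

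The multiplier exists by Lemma 3.2. The estimate is automatically constant if $p=1$ or $v^0=0$, and [6] also admits arbitrary constant estimates.

In the proofs, we translate $x$ and absorb $v^T(Ax-b)$ into $g$. Thus $x^*=0$, $b=0$, $v=0$ and $\mu^*\ne0$. The subscripts $T$ and $N$ denote components in $\ker A$ and $(\ker A)^\perp$. The vector $\xi^k:=\sigma_k(x^k-x^{k+1})$ has norm $e_k$ and satisfies
$$\xi^k=\nabla g(x^{k+1})-\nabla h(x^k)+A^T\mu^{k+1}=A^T(\mu^{k+1}-\mu^*)+o(1).\tag{5.1}$$
Taking differences gives
$$\Big(I+\frac{G_k+\rho_{k+1}A^TA}{\sigma_{k+1}}\Big)\xi^{k+1}=\Big(I+\frac{H_k}{\sigma_k}\Big)\xi^k+\Big(\frac{\rho_{k+1}}{\rho_k}-1\Big)A^T\mu^{k+1},\tag{5.2}$$
where $G_k\to\nabla^2g(0)$ and $H_k\to\nabla^2h(0)$ are positive semidefinite averaged Hessians.

**Lemma 5.2.** *Under Assumption 5.1, $\sigma_k\to\infty$, and the following holds for all large $k$.*

1. *The index $k$ is unsuccessful, and $d_k\lesssim(\rho_k/\sigma_k)\|r^k\|$.*
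2. *We have $\|\xi_T^k\|\lesssim\|x^k\|$. For $j\ge k$, we have $\|x^j\|\lesssim\|x^k\|$ and $\|x_T^j-x_T^k\|\lesssim\|x^k\|\sum_{i=k}^{j-1}\sigma_i^{-1}$.*
3. *If $k$ is short, then $\|r^k\|=o(\tau_k)$ and $\|x^k\|\lesssim\tau_k$.*
4. *If $\sigma_{k+1}=\sigma_k$, then*
$$\xi^k=\Big(I+\frac{\rho_kA^TA+W+o(1)}{\sigma_k}\Big)\xi^{k+1},\qquad (1+\delta/\sigma_k)e_{k+1}\le e_k.\tag{5.3}$$
5. *We have $k\lesssim\sigma_k\log^2\sigma_k$.*

*Proof.* If $\{\sigma_k\}$ were bounded, then $\xi^k\to0$ and $\mu^k\to0$, contradicting (5.1).

Multiply (5.1) by $A$ and use an orthonormal eigenbasis of $AA^T$. Each $r_i^{k+1}$ is then a convex combination of $r_i^k$ and $(\mu_i^*+o(1))/\rho_k$. Along the short indices, $\rho_kr^{k+1}\to\mu^*$. Induction from a large short index, in a coordinate with $\mu_i^*\ne0$, gives $\rho_k\|r^{k+1}\|\gtrsim1$. Consequently $\|r^j\|\lesssim\|r^k\|$ for $j\ge k$. Also $e_k\lesssim\rho_k\|r^{k+1}\|$ by (5.1). Since $\rho_k/\sigma_k\to0$, we get $\|r^{k+1}\|/\|r^k\|\to1$, and item 1 follows.

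In particular $d_k=o(\|x^k\|)$, so $\xi_T^k=(Wx^k)_T+o(\|x^k\|)$. Hence
$$\|x_T^{k+1}\|\le(1-\delta/\sigma_k)\|x_T^k\|+\Gamma\|r^k\|/\sigma_k,\qquad \|x_T^k\|\lesssim\|\xi_T^k\|+\|r^k\|.$$
These relations give items 2 and 3, because $\|r^k\|\lesssim1/\rho_k=o(\tau_k)$ at short indices.

For item 4, multiply (5.2) by $(I+H_k/\sigma_k)^{-1}$ and note that $\rho A^TA+W$ is uniformly positive definite for large $\rho$. Since $e_k\lesssim\rho_k$, (5.3) and (R1) bound the length of a stage by $O(\sigma_k\log\sigma_k)$. Now (R2) gives item 5. ∎

We need one more observation on the counters. In a run of consecutive large indices that are not short, $\sigma_k$ is multiplied by $\bar\eta$ at jumps and is unchanged otherwise. The counter $I_1$ does not advance. So there is at most one reset, and it occurs no later than the $M$th non-jump. By (5.3), a non-jump without a reset is followed by a non-jump. Hence:
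$$\text{a jump in such a run is preceded by at most $M$ non-jumps of the run.}\tag{5.4}$$

Call a short index $k$ *settled* if the preceding $\lceil\sigma_k\rho_k^{-1/2}\rceil$ indices lie in the same stage and are not short. Put
$$\kappa:=\frac{1-\alpha\gamma}{\alpha(1-\gamma)}>1.$$

**Lemma 5.3.** *Let $k$ be a sufficiently large settled index and $S:=\sigma_k$. There are an index $k_2\ge k$ and a settled index $k'$ such that, with $S':=\sigma_{k'}$,*
$$S'\asymp S^\kappa,\qquad k'>k_2+\delta S',\qquad \|x^j\|\asymp\tau_k\quad(k\le j\le k_2+\delta S').$$
*Moreover, $\sigma_{k_2+1}=S'$ and $\|r^{k_2+2}\|\asymp S^{-\gamma}$.*

*Proof.* Write $\rho:=\rho_k$ and $\tau:=\tau_k$.

*Step 1: $\xi^k$ is almost tangential.* Within the stage of $k$, (5.3) gives
$$\|\xi_N^j\|\ge(1+\delta\rho/S)\|\xi_N^{j+1}\|-\Gamma e_{j+1}/S,\qquad \|\xi_T^j-\xi_T^{j+1}\|\le\Gamma e_{j+1}/S.\tag{5.5}$$
Fix a large $\Gamma_1$ and consider the cone $\rho\|\xi_N\|\ge\Gamma_1\|\xi_T\|$. If it contains $\xi^{j+1}$, then $e_{j+1}\le(1+\rho/\Gamma_1)\|\xi_N^{j+1}\|$. By (5.5), it then contains $\xi^j$ too, and $\|\xi_N^j\|\ge(1+\delta\rho/(2S))\|\xi_N^{j+1}\|$.

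Suppose the cone contains $\xi^{k-1}$. As $e_{k-1}>\tau$, going backwards through the stage produces a vector of norm $\gtrsim(\tau/\rho)\exp(\delta\sqrt\rho/4)$. This contradicts $e_j\lesssim\rho$. So neither $\xi^{k-1}$ nor $\xi^k$ lies in the cone. Hence $\|\xi_N^k\|\lesssim\tau/\rho$, and $\|\xi^k-\xi^{k-1}\|\lesssim\tau/S$ by (5.3). Using Lemma 5.2, we conclude that
$$(1-\Gamma/\rho)\tau\le\|\xi_T^k\|\le\tau,\qquad \|x^k\|\asymp\|x_T^k\|\asymp\tau.\tag{5.6}$$

*Step 2: a jump follows quickly.* Put $\varepsilon:=\sqrt{\tau/\rho}$. Then $\rho\varepsilon=\tau/\varepsilon=\rho^{(1-\nu)/2}$ is a positive power of $S$. Let $k_1$ be the smaller of $k+\lfloor S\varepsilon\rfloor$ and the first jump at or after $k$. We first show that
$$\sigma_j=(1+o(1))S,\qquad \xi^j=\xi_T^k+o(\tau)\qquad(k\le j\le k_1).\tag{5.7}$$

Suppose $j<k_1$ and $e_i\le2\tau$ on $[k,j]$. The tangential part of (5.2) gives $\|\xi_T^i-\xi_T^k\|\lesssim\varepsilon\tau$ there, so $e_i\ge(1-\Gamma\varepsilon)\tau$. Define $\bar S=(1+O(\varepsilon))S$ by $\bar S^{1-1/\alpha}=(1-\Gamma\varepsilon)\tau$. The update $\sigma_{i+1}=\max\{\sigma_i,(\sigma_i/e_i)^\alpha\}$ preserves the bound $\sigma_i\le\bar S$. By (5.1), the norms of the last terms in (5.2) therefore sum to $O(\varepsilon)$. Thus
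$$e_{j+1}\le(1+\Gamma/S)^{S\varepsilon}(\tau+O(\varepsilon))=(1+o(1))\tau.$$
This closes the induction. Together with the tangential estimate, it proves (5.7).

By (5.2) and (5.7), $\xi_T^{j+1}-\xi_T^j=-((W\xi_T^k)_T+o(\tau))/S$. Hence $\|\xi_T^j\|$ decreases by at least $\delta\tau/S$ in each of these steps. Also $\|\xi_T^j\|\le\tau_j$ throughout. Indeed, this holds at $k$, and an increase of $\sigma_j$ gives $\tau_{j+1}=\sigma_{j+1}d_j\ge e_j$.

Suppose $\sigma_j$ stays constant for $\lceil\Gamma_2(S/\rho)\log S\rceil$ steps in $[k,k_1]$, with $\Gamma_2$ large. At the end of them, (5.3) gives $\|\xi_N^j\|\lesssim\tau/\rho$, while $\|\xi_T^j\|\le\tau_j-\delta\tau(\log S)/\rho$. So $e_j<\tau_j$, and the stage ends by (R1).

If $k_1$ were not a jump, $[k,k_1]$ would thus contain $\gtrsim\rho\varepsilon/\log S$ stages. By (R2), only $O(\log S)$ are possible. Hence $k_1$ is a jump, and $\sigma_{k_1+1}=\bar\eta\sigma_{k_1}$. The index $k_1-1$ is not a jump, and both steps have length $(1+o(1))S^{-1/\alpha}$. It follows that $\epsilon_{k_1}\asymp1/S$.

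*Step 3: the run of jumps.* Let $k'$ be the first short index after $k_1$, and let $k_2$ be the last jump in $[k_1,k')$. On this interval, $\epsilon_j\asymp1/S$. By (5.4),
$$\sum_{j=k_1}^{k_2+1}\rho_j/\sigma_j\lesssim S^{\gamma-1}=o(1).$$
So item 1 of Lemma 5.2 shows that $r^{j+1}=S^{-\gamma}(\mu^*+o(1))$ for $k_1\le j\le k_2+1$. Inserting this into (5.1) yields
$$e_j\asymp(\sigma_j/S)^\gamma,\qquad d_j\asymp\sigma_j^{\gamma-1}S^{-\gamma}\qquad(k_1<j\le k_2+1).$$

In particular $k_2+1$ is not short. It thus precedes $k'$ and is not a jump, so $d_{k_2+1}\lesssim S^{-1/\alpha}$. This means $\sigma_{k_2+1}\gtrsim S^\kappa$, and hence $k_2>k_1$. Since $k_2$ is a jump, $d_{k_2}\gtrsim S^{-1/\alpha}$, which means $\sigma_{k_2}\lesssim S^\kappa$. Therefore $S'=\sigma_{k_2+1}\asymp S^\kappa$.

*Step 4: the next stage.* We have $\sum_{j=k}^{k_2}\sigma_j^{-1}\lesssim\varepsilon+1/S=o(1)$. By (5.6) and item 2 of Lemma 5.2, $\|x^j\|\asymp\tau$ for $k\le j\le k_2+\delta S'$, provided $\delta$ is small. But $\|x^{k'}\|\lesssim\tau_{k'}=o(\tau)$. Hence $k'>k_2+\delta S'$, and $k'$ is settled. ∎

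**Theorem 5.4.** *Under Assumption 5.1, one of the following alternatives holds.*

1. *The sum $\sum_k1/\sigma_k$ is finite, and the iterates approach the feasible set orthogonally: $\|(x^k-x^*)_T\|=o(\|x^k-x^*\|)$.*
2. *The sum is infinite, the multipliers $\mu^k$ are unbounded, and*
$$\liminf_{k\to\infty}\frac{-\log\|x^k-x^*\|}{\log k}=\frac{(1-\alpha)(1-\gamma)}{1-\alpha\gamma}<\frac14,\qquad \limsup_{k\to\infty}\frac{-\log\|x^k-x^*\|}{\log k}=\frac{1-\alpha}\alpha.$$

*Proof.* If the sum is finite, let $j\to\infty$ in item 2 of Lemma 5.2.

Otherwise, (R2) shows that infinitely many stages have more than $2\sigma_k\rho_k^{-1/2}$ indices. By (R1) and (5.3), only the last two indices of such a stage can be short. By (5.4), one of them is. So there are arbitrarily large settled indices, and Lemma 5.3 can be applied repeatedly. It gives $\|\mu^{k_2+2}\|\asymp S^{\gamma(\kappa-1)}\to\infty$.

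Put $\omega:=(1-\alpha)/\alpha$, so that $\tau_k=S^{-\omega}$. For $k\le j\le k'$, we have $\|x^j\|\lesssim S^{-\omega}$ and $j\le S^{\kappa+o(1)}$. At $j=k_2+\lfloor\delta S'\rfloor$, we have $\|x^j\|\asymp S^{-\omega}$ and $j\gtrsim S^\kappa$. The lower limit is therefore $\omega/\kappa$, which is the stated value.

From the second application of Lemma 5.3 on, $S\lesssim k\le S^{1+o(1)}$. Hence $\|x^k\|=k^{-\omega+o(1)}$, and $\|x^j\|\gtrsim j^{-\omega}$ for $k\le j\le k_2+\delta S'$. For the remaining $j\le k'$, we have $\|x^j\|\gtrsim\|x^{k'}\|\asymp(S')^{-\omega}\gtrsim j^{-\omega}$. So the upper limit is $\omega$.

Finally, $\alpha(1+\gamma)>1$ is equivalent to $(1-\alpha)/(1-\alpha\gamma)<\gamma$. Thus $\omega/\kappa<\gamma(1-\gamma)\le1/4$. ∎

**Example 5.5.** Let $g=\frac12\|\cdot-a\|^2$, $h=0$ and $v^0=0$, where $Aa\ne b$ and $p<n$. The solution $x^*$ is the projection of $a$ onto the feasible set. In an eigenbasis of $A^TA$, each component of $x^{k+1}$ is a convex combination of those of $x^k$, $a$ and $x^*$. The iterates are thus bounded, and they converge to $x^*$ by Theorem 3.4. Since
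$$(x^{k+1}-x^*)_T=\frac{\sigma_k}{1+\sigma_k}(x^k-x^*)_T,$$
the second alternative holds whenever $x^0-x^*\notin(\ker A)^\perp$.

For $\alpha=\gamma=0.9$, the two exponents are $1/19$ and $1/9$, and $\kappa=19/9$. By Lemma 5.3, the penalty term repeatedly reaches the order $S^{\gamma(\kappa-2)}$, so the augmented Lagrangian values are unbounded.

The factor $\kappa$ is lost only through the runs of jumps, and these can be removed.

**Corollary 5.6.** *Discard $\epsilon_k$ and both counters. Put $\sigma_{k+1}:=\bar\eta\sigma_k$ if $k$ is unsuccessful and short, and $\sigma_{k+1}:=\sigma_k$ otherwise. Then Theorem 3.4 remains true. Under Assumption 5.1,*
$$\|x^k-x^*\|\le k^{-(1-\alpha)/\alpha+o(1)}.$$

*Proof.* This rule satisfies (R1)–(R3), which is all that Theorem 3.4 and Lemma 5.2 use. Every stage now ends with a short index, and $\tau_k$ changes by a fixed factor between stages. Items 2 and 3 of Lemma 5.2 give $\|x^k-x^*\|\lesssim\tau_k$ for all large $k$. Item 5 completes the proof. ∎

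The parameter condition reads $(1-\alpha)/\alpha<\gamma$. Every exponent below one is therefore available with this rule.

## 6 Concluding remarks

The curve $\alpha(1+\gamma)=1$ decides whether psALMDC converges on all semialgebraic problems with bounded iterates and mSCQ. Above the curve, the iterates have finite length, even with nonsmooth constraints and abrupt growth of the penalty parameter. On and below it, a fixed problem defeats every starting point. In the convergent range, the counters cause doubly exponential growth of $\sigma_k$ from one long stage to the next. Omitting them as in Corollary 5.6 raises the supremum of the guaranteed exponents from at most $1/4$ to at least $1$.

The rates are asymptotic and make no prediction for experiments with a fixed tolerance. They are proved only for equality constraints and constant multiplier estimates. Their extension to varying estimates and to inequalities remains open. So does the question whether, for $p<n$, the first alternative of Theorem 5.4 is always confined to a null set of starting points, as it is in Example 5.5.

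## References

[1] H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, *Math. Program.* 137 (2013), 91–129.

[2] S. Banert and R. I. Boţ, A general double-proximal gradient algorithm for d.c. programming, *Math. Program.* 178 (2019), 301–326.

[3] J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, Clarke subgradients of stratifiable functions, *SIAM J. Optim.* 18 (2007), 556–572.

[4] J. Bolte, S. Sabach and M. Teboulle, Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence, *Math. Oper. Res.* 43 (2018), 1210–1232.

[5] M. V. Dolgopolik, Convergence analysis of primal-dual augmented Lagrangian methods and duality theory, arXiv:2409.13974.

[6] C. Kanzow and T. Neder, An adaptive proximal safeguarded augmented Lagrangian method for nonsmooth DC problems with convex constraints, *J. Nonsmooth Anal. Optim.* 6 (2026), 15731.

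[7] H. Li, C. Fang and Z. Lin, Convergence rates analysis of the quadratic penalty method and its applications to decentralized distributed optimization, arXiv:1711.10802.

[8] B. Liu, K. Deng, Z. Wang and Z. Wen, A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates, arXiv:2608.19847.

[9] T. Liu, T. K. Pong and A. Takeda, A refined convergence analysis of pDCA$_e$ with applications to simultaneous sparse recovery and outlier detection, *Comput. Optim. Appl.* 73 (2019), 69–100.

[10] M. Tao, Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka–Łojasiewicz framework, arXiv:2609.28306.

[11] J. Xu, G. Li and T. K. Pong, Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods, arXiv:2610.26263.
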